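\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{\LARGE \bf Achievable Discount Rates in\\ Incremental Input/Output-to-State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-discounted incremental input/output-to-state stability (i-IOSS) discounts five channels separately: initial state, process disturbance, measurement noise, input, and output.
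For estimates with linear gains and exponential weights, we determine the closure of the set of rates that are possible simultaneously.
For globally Lipschitz systems this set obeys three elementary rules, and every nonempty set obeying them belongs to a smooth system with five states.
Even with additive disturbances, the trade-off between process and measurement rates can be any curve that these rules permit.
For detectable linear systems, the set is given by one spectral inequality per group of channels, and each of its points is attained by a Luenberger observer.
Finally, a rank condition identifies groups of channels that can be forgotten after finitely many steps under all small Lipschitz perturbations of such a system.
\end{abstract}

\section{INTRODUCTION}

Incremental input/output-to-state stability (i-IOSS) \cite{SW} is the detectability assumption behind most robustness results for optimization-based state estimation.
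In the time-discounted formulation of Kn\"ufer and M\"uller \cite{KM20}, the distance between two state trajectories is bounded by five terms, each with its own decay in time.
The qualitative theory is well developed.
Discounted and classical i-IOSS are equivalent and admit a converse Lyapunov theorem \cite{ART}, and a full information estimator with a matching cost inherits the discounting of the i-IOSS estimate \cite{KM23}.
The individual rates therefore tell how long an estimator suffers from a wrong prior, from a process disturbance, or from a measurement outlier.

Quantitative results such as \cite{SMKZM,GSM} use one discount factor for all terms, as delivered by an i-IOSS Lyapunov function.
It is pointed out in \cite[Sections~III and~IV]{KM20} that the terms may decay at different rates, and the expectation is expressed that the disturbance terms need not be slower than the slowest unobservable mode.
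This leads to the question of the present work: \emph{which combinations of the five rates can hold in a single estimate?}
We study it for linear gains and exponential weights, and we are not aware of an earlier treatment.
The closest results belong to linear geometric control, namely stabilization of an output in a prescribed stability domain \cite{Hautus,TSH} and the fixed poles of disturbance rejection \cite{MMD}.
For nonlinear systems, the related problem of removing a channel altogether arises in unknown input estimation \cite{GMS}.

In general there is no best combination, since accelerating one channel can force another to slow down.
Section~\ref{sec:nonlinear} characterizes the closed sets of rates that arise from globally Lipschitz systems.
In particular, making one channel fast can require another to be slower than the best common rate.
Section~\ref{sec:additive} characterizes the trade-off curves between process and measurement rates for systems with additive disturbances.
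Linear systems are much more rigid: Section~\ref{sec:linear} computes their rates and shows that the explicit bounds of \cite{KM20} reach all of them if the observer gain is chosen suitably.
Section~\ref{sec:memory} gives a rank condition under which a group of channels has finite memory for all small Lipschitz perturbations of a detectable linear system.
The condition is also necessary if the measurement noise matrix has full column rank and there is a nonzero unobservable mode.

\section{SETUP}

As in \cite{KM20}, we consider
\begin{align}
x(t+1)&=f(x(t),u(t),w(t)),\label{eq:f}\\
y(t)&=h(x(t),u(t),v(t)),\label{eq:h}
\end{align}
for $t\in\mathbb N=\{0,1,\dots\}$, with signals in metric spaces $\mathbb X,\mathbb U,\mathbb W,\mathbb V,\mathbb Y$.
Let $\cI:=\{w,v,u,y\}$.
Given two solutions and $i\in\{x\}\cup\cI$, the distance between their $i$-signals at time $t$ is denoted by $\Delta_i(t)$.
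Inequalities between vectors, strict or not, hold in every component.
The letter $c$ denotes positive constants that may change from line to line but depend neither on time nor on the solutions.

\begin{defn}[Discount Region]
A vector $\lambda=(\lambda_x,\lambda_w,\lambda_v,\lambda_u,\lambda_y)\in(0,1)^5$ is \emph{admissible} if there is $c$ such that
\begin{equation}\label{eq:ioss}
\Delta_x(t)\le c\Big(\lambda_x^t\Delta_x(0)+\sum_{i\in\cI}\sum_{\tau=1}^t\lambda_i^\tau\Delta_i(t-\tau)\Big)
\end{equation}
for all pairs of solutions and all $t\in\mathbb N$.
The \emph{discount region} $\cR$ is the closure in $[0,1)^5$ of the set of admissible vectors.
A channel $i\in\cI$ has \emph{memory} $H$ in such an estimate if its weights $\lambda_i^\tau$ are replaced by $1$ for $\tau\le H$ and by $0$ for $\tau>H$.
\end{defn}

Increasing a rate preserves admissibility.
Hence $\lambda\in\cR$ if and only if all $\lambda'\in(0,1)^5$ with $\lambda'>\lambda$ are admissible.

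\begin{rem}
Estimate \eqref{eq:ioss} is the sum-based formulation of \cite{KM20} with exponential comparison functions.
The max-based formulation has the same region, because passing from a sum to a maximum costs an arbitrarily small part of each rate.
By \cite[Theorem~11]{KM23}, \eqref{eq:ioss} yields a full information estimator whose error has the rates $\lambda_x,\lambda_w,\lambda_v$.
Conversely, suppose the error of some estimator obeys \eqref{eq:ioss}, where the right-hand side compares the true data with the data supplied to the estimator.
Supplied with the data of a second solution, the estimator must reproduce that solution, so $\lambda$ is admissible, cf.\ \cite{KM20,ART}.
\end{rem}

\begin{rem}\label{rem:shift}
If $f$ is globally Lipschitz, it suffices to prove \eqref{eq:ioss} with the inner sums starting at $\tau=0$.
Indeed, one applies this weaker bound at time $t-1$ and uses $\Delta_x(t)\le c(\Delta_x+\Delta_u+\Delta_w)(t-1)$.
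\end{rem}

\section{NONLINEAR DISCOUNT REGIONS}\label{sec:nonlinear}

We begin with three restrictions on $\cR$.
The second one results from the familiar argument of restarting an estimate after a fixed number of steps.

\begin{prop}\label{prop:rules}
Every discount region satisfies the following.
\begin{itemize}
\item[(R1)] $\cR$ is closed in $[0,1)^5$, and if $\lambda\in\cR$ and $\lambda\le\lambda'\in[0,1)^5$, then $\lambda'\in\cR$.
\item[(R2)] If $\lambda\in\cR$, then $(\lambda_x,\dots,\lambda_x)\in\cR$.
\end{itemize}
If $h$ is globally Lipschitz, then also the following holds.
\begin{itemize}
\item[(R3)] If $\lambda\in\cR$, then replacing $\lambda_v$ by $\min\{\lambda_v,\lambda_y\}$ gives an element of $\cR$.
\end{itemize}
\end{prop}

\begin{proof}
(R1) is immediate.
Let $\lambda$ be admissible and $\theta\in(\lambda_x,1)$.
For a sufficiently large $H$, applying \eqref{eq:ioss} on $[t-H,t]$ gives
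\[
\Delta_x(t)\le\theta^H\Delta_x(t-H)+c\sum_{i\in\cI}\sum_{\tau=1}^H\theta^\tau\Delta_i(t-\tau).
\]
We iterate this and use \eqref{eq:ioss} on the remaining interval of length less than $H$.
Thus $(\theta,\dots,\theta)$ is admissible, which implies (R2).
For (R3), replace the measurement noise of the second solution by that of the first.
The states do not change, the noise difference vanishes, and the new output difference is at most $\Delta_y+c\Delta_v$.
Hence \eqref{eq:ioss} also holds with $\lambda_y$ in place of $\lambda_v$.
\end{proof}

Our aim is to show that there are no further restrictions.
Fix any nonempty set $\cR\subseteq[0,1)^5$ with (R1) and (R2), and let $\rho:=\inf\{\lambda_x:\lambda\in\cR\}$.
Then $(\rho,\dots,\rho)\in\cR$, i.e., $\rho$ is the best common rate.
Let $\cM$ be the set of rational $\mu\in(0,1)^5\setminus\cR$ with $\mu_x>\rho$.
By (R1),
\begin{itemize}
\item[(a)] every $\mu\in\cM$ satisfies $\min_{i\in\cI}\mu_i<\rho$;
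\item[(b)] if $\lambda\in\cR$ and $\mu\in\cM$, then $\lambda_i>\mu_i$ for some $i\in\{x\}\cup\cI$;
\item[(c)] if $\lambda\in[0,1)^5\setminus\cR$ and $\lambda_x\ge\rho$, then $\lambda<\mu$ for some $\mu\in\cM$.
\end{itemize}

If $\cM\ne\emptyset$, list its elements in a sequence in which each occurs infinitely often.
With the $K$-th entry $\mu$, $K\ge1$, we associate a \emph{block} as follows.
Choose $j\in\cI$ with $m:=\mu_j=\min_{i\in\cI}\mu_i$, and put
\[
T:=K^2,\qquad \varepsilon_i:=(m/\mu_i)^T\in(0,1]\quad(i\in\cI).
\]
Let $G\ge0$ be the largest integer with $(2/\mu_x)^G\le(\mu_x/m)^T$, and let $N:=G+T+K$.
The \emph{profile} $r_0,\dots,r_N$ of the block is defined by $r_G=1$ and
\[
\frac{r_{n+1}}{r_n}=\begin{cases}2,&0\le n<G,\\ m,&G\le n<G+T,\\ \rho,&G+T\le n<N.\end{cases}
\]
We call position $G$ the \emph{peak}, the positions $n<G+T$ \emph{open}, and the positions $G+T\le n<N$ \emph{hidden}.

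\begin{lem}[Profiles]\label{lem:profile}
The blocks have the following properties.
\begin{itemize}
\item[(i)] Let $n\ge G+T$ and $0\le k\le n$. Then $r_n\le m^T$ and $r_n\le\mu_x^{n-k}r_k$. If $k\ge G$, then $r_n\le\rho^{n-k}r_k$.
\item[(ii)] Let $0<\lambda<\mu\in\cM$. As $K\to\infty$ along the blocks of $\mu$,
\[
\lambda_x^Nr_0+\sum_{i\in\cI}\lambda_i^{T+K}\varepsilon_i+\sum_{n<G+T}\lambda_j^{N-n}r_n=o(r_N).
\]
\item[(iii)] If $0\le\eta<\eta'<1$, then $(T+K)\eta^T\le c\,(\eta')^{T+K}$ with $c$ independent of $K$.
\end{itemize}
\end{lem}

\begin{proof}
For $k\le G$, the choice of $G$ gives $2^{G-k}m^T\le\mu_x^{G-k+T}$.
Together with $m<\rho<\mu_x$, this proves (i).
For (ii), we divide by $r_N=m^T\rho^K$.
Maximality of $G$ gives $2^{-G}m^{-T}<2\mu_x^{-G-T-1}$.
Hence the first term and each term of the first sum are bounded by $c(\lambda_i/\mu_i)^{T}\rho^{-K}$ for the respective $i$, which tends to zero as $T=K^2$.
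At open positions we have $r_n\le m^{n-G}$.
The last sum thus contributes at most $(m/\rho)^K\sum_{\tau\ge0}(\lambda_j/m)^\tau$, which also tends to zero.
Finally, (iii) follows from $T=K^2$.
\end{proof}

In the system below, a scalar state follows these profiles.
Channel $j$ gives access to it at all open positions, but no channel does at hidden positions.
There it must be recovered from the initial state or from a record taken at the peak.
Each channel $i$ has such a record, scaled so that using it costs the rate $\mu_i$.

\begin{thm}[Realization]\label{thm:universal}
A nonempty set $\cR\subseteq[0,1)^5$ is the discount region of a system with globally Lipschitz $f$ and $h$ if and only if it satisfies (R1)--(R3).
In this case $f$ and $h$ can be chosen globally Lipschitz and $C^\infty$ with $\mathbb X=\R^5$, $\mathbb U=\mathbb W=\mathbb V=\R$, and $\mathbb Y=\R^6$.
\end{thm}

\begin{proof}
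Necessity is Proposition~\ref{prop:rules}.
If $\cM=\emptyset$, then $\cR=\{\lambda:\lambda_x\ge\rho\}$ by (c), and we take $f=\rho x$, $h=0$.
So let $\cM\neq\emptyset$.

\emph{Step 1: Construction.}
Lay out the blocks one after another on $\mathbb N$, each occupying $N+1$ consecutive integers.
A clock $s\in\R$ selects the block and the position $n$ of its nearest integer.
Put $a:=r_{n+1}/r_n$ for $n<N$ and $a:=0$ for $n=N$.
Let $\omega,p\in\{0,1\}$ indicate the open positions and the peak, respectively, and put $e_j:=\omega$ and $e_i:=p$ for $i\ne j$.
At negative integers, $a,\omega,p$ and all $e_i$ are zero.

Let $\varphi:\R\to[0,1]$ be smooth and $1$-periodic, with $\varphi(0)=1$ and $\varphi(s)=0$ if $\operatorname{dist}(s,\mathbb Z)\ge1/4$.
Let $\sigma$ be smooth with $|\sigma|\le1$, $|\sigma'|\le1$, and $\sigma(z)=z$ for $|z|\le1/2$.
Define
\begin{align*}
g_w&:=\varepsilon_w\sigma(z)-\sigma(w),& g_u&:=\varepsilon_u\sigma(z)-\sigma(u),\\
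g_v&:=\varepsilon_v\sigma(z)-\sigma(v),& g_y&:=\varepsilon_y\sigma(z).
\end{align*}
The state is $x=(s,z,q,\xi_w,\xi_u)$, and the system is
\begin{align*}
s^+&=s+1,\\
z^+&=\varphi(s)\,a\,\sigma(z),\\
q^+&=\begin{cases}\varphi(s)\,\omega\,g_j,&j\in\{w,u\},\\0,&\text{otherwise},\end{cases}\\
\xi_i^+&=\varphi(s)\big[p\,g_i+4(1-p)\sigma(\xi_i/4)\big],\quad i\in\{w,u\},\\
y&=\big(s,\,q,\,\xi_w,\,\xi_u,\,\varphi(s)e_vg_v,\,\varphi(s)e_yg_y\big).
\end{align*}
The coefficients switch only near half-integers, where $\varphi$ vanishes.
All expressions multiplied by $\varphi$ are uniformly bounded together with their first derivatives.
Hence $f$ and $h$ are smooth and globally Lipschitz.

\emph{Step 2: $\cR$ is contained in the discount region.}
Let $\lambda\in\cR$ and $\lambda<\lambda'\in(0,1)^5$.
By (R3) we may assume $\lambda_v\le\lambda_y$.
We prove \eqref{eq:ioss} for $\lambda'$ in the form of Remark~\ref{rem:shift}, with constants independent of the block.
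Since all other states are outputs, only the difference $\Delta z(t)$ for $t\ge1$ has to be bounded.

The distance $\delta$ between the two clocks is constant, and $\delta\le\Delta_y(t)$.
If $\delta\ge1/4$, then $|\Delta z(t)|\le4\le16\delta$.
If $\varphi$ vanishes at both clocks, then $\Delta z(t)=0$.
In the remaining case, both clocks select the same position at all times.
Write $\varphi$ for the constant value of $\varphi(s)$ along the first solution and $\Delta\sigma$ for the difference of the values $\sigma(z)$.
Then $|\Delta\sigma|\le|\Delta z|$ and
\begin{equation}\label{eq:step}
|\Delta z(k+1)|\le\varphi\,a\,|\Delta\sigma(k)|+c\delta .
\end{equation}
If $a=0$ at time $t-1$, there is nothing to prove.
If the position at time $t-1$ is open, then $\varphi(s)g_j(t-1)$ appears in the output at time $t-1$ or $t$.
Since $\varepsilon_j=1$, \eqref{eq:step} gives
\[
|\Delta z(t)|\le c\big(\Delta_y(t)+\Delta_y(t-1)+\Delta_j(t-1)\big).
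\]
It remains to treat a hidden position at time $t-1$.
Let $t_p$ be the possibly negative time of the peak of the current block, so that $T<t-t_p\le T+K$.

Suppose $t_p<0$ or $\lambda_x>\mu_x$.
For $0\le k<t$, the product of the multipliers $a$ over $[k,t)$ is zero if $k$ precedes the block.
Otherwise it is at most $\lambda_x^{t-k}$, by Lemma~\ref{lem:profile}(i) and $\rho\le\lambda_x$.
Iterating \eqref{eq:step} gives $|\Delta z(t)|\le\lambda_x^t\Delta_x(0)+c\delta$.

Otherwise $t_p\ge0$, and (b) provides $i\in\cI$ with $\lambda_i>\mu_i$.
All multipliers from the peak on are at most $\rho$.
Iterating \eqref{eq:step} from $t_p$ and using $m^T=\mu_i^T\varepsilon_i$, we obtain
\begin{align}
|\Delta z(t)|&\le m^T\varphi^{t-t_p}|\Delta\sigma(t_p)|+c\delta\notag\\
&\le\lambda_i^T\big(\varphi^{t-t_p}|\Delta g_i(t_p)|+\Delta_i(t_p)\big)+c\delta.\label{eq:record}
\end{align}
For $i\in\{w,u\}$, each solution satisfies $\xi_i(t)=\varphi(s)^{t-t_p}g_i(t_p)$, because $|g_i|\le2$ and $4\sigma(\xi/4)=\xi$ for $|\xi|\le2$.
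Hence
\[
\varphi^{t-t_p}|\Delta g_i(t_p)|\le\Delta_y(t)+c(T+K)\delta .
\]
For $i\in\{v,y\}$, the same quantity is at most $\Delta_y(t_p)+c\delta$, and $\lambda_i\le\lambda_y$.
In both cases, \eqref{eq:record} and Lemma~\ref{lem:profile}(iii) bound $|\Delta z(t)|$ by
\[
c\big((\lambda_i')^{t-t_p}\Delta_i(t_p)+(\lambda_y')^{t-t_p}\Delta_y(t_p)+\Delta_y(t)\big).
\]
Thus $\lambda'$ is admissible.

\emph{Step 3: No $\lambda\notin\cR$ is admissible.}
We compare two solutions with the same integer clock.
In the second one, all other states and all inputs are zero.
The first one starts with $q=\xi_w=\xi_u=0$.

If $\lambda_x<\rho$, start at the first hidden position of block $K$ with $z=1/2$ and zero inputs.
The outputs agree for $K$ steps.
So \eqref{eq:ioss} requires $\rho^K\le c\lambda_x^K$, which fails for large $K$.

If $\lambda_x\ge\rho$, take $\mu>\lambda$ from (c) and start at position $0$ of a block of $\mu$ with $z=r_0/2$.
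Then $z(n)=r_n/2$ for $n\le N$.
At the peak, give each input $i\in\{w,u,v\}$ the value $\varepsilon_i/2$.
If $j\ne y$, give input $j$ the value $z(n)$ at all open positions, which is consistent with $\varepsilon_j=1$.
All other input values are zero.
Then $q$, $\xi_w$, $\xi_u$, and the fifth output remain zero.
Before time $N$, the only nonzero differences in the channels of $\cI$ are $\Delta_i(G)=\varepsilon_i/2$ and $\Delta_j(n)=r_n/2$ at open positions.
Since $\Delta_x(N)=r_N/2$, Lemma~\ref{lem:profile}(ii) contradicts \eqref{eq:ioss}.
As $\cR$ is closed, it equals the discount region.
\end{proof}

\begin{rem}\label{rem:slower}
The set $\{\lambda:\lambda_x\ge1/2,\ \lambda_w\lambda_y\ge1/4\}$ satisfies (R1)--(R3).
For the corresponding system the best common rate is $1/2$, but $\lambda_w=1/3$ is available only together with $\lambda_y\ge3/4$.
Thus a rate slower than the best common one is never needed on its own, by (R2), but it can be the price of accelerating another channel.
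\end{rem}

\section{ADDITIVE DISTURBANCES}\label{sec:additive}

The above construction relies on a clock that no disturbance can move.
One might therefore expect additional restrictions for the common model
\begin{equation}\label{eq:add}
x(t+1)=f(x(t))+w(t),\qquad y(t)=h(x(t))+v(t),
\end{equation}
in which a shared disturbance can translate a pair of states to any location.
Suppose \eqref{eq:add} has a nonempty discount region with best common rate $\rho$.
For a process rate $\theta\in[\rho,1)$, the best measurement rate is
\[
\Lambda(\theta):=\min\{\eta:(\theta,\theta,\eta,\theta,\eta)\in\cR\},
\]
where the entry $\lambda_u$ plays no role.
By (R1) and (R2), $\Lambda$ is nonincreasing, right-continuous, and at most $\rho$.
Nothing more can be said in general.

\begin{thm}[Trade-Off Curves]\label{thm:additive}
Let $\rho\in[0,1)$, and let $\Lambda:[\rho,1)\to[0,\rho]$ be nonincreasing and right-continuous.
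Then there are globally Lipschitz $C^\infty$ maps $f:\R^4\to\R^4$ and $h:\R^4\to\R^6$ for which \eqref{eq:add} has best common rate $\rho$ and best measurement rate $\Lambda$.
\end{thm}

\begin{proof}
If $\Lambda\equiv0$, take $f=\rho x$ and $h=0$.
Otherwise, let $\cM$ now consist of the rational vectors $(\mu_x,\mu_x,m,\mu_x,m)$ with $\rho<\mu_x<1$ and $0<m<\Lambda(\mu_x)$.
By right-continuity, whenever $\eta<\Lambda(\theta)$, some such vector has $\mu_x>\theta$ and $m>\eta$.
We form blocks as before with $j=y$.
Since $m<\rho<\mu_x$, Lemma~\ref{lem:profile} applies.
The clock will be encoded in the difference of the two states.

\emph{Step 1: Construction.}
A \emph{stage} is a position in a block, and we suppress the block in the notation.
Give stage $n$ the sign $\varsigma_n:=-1$ if $n<G$ and $\varsigma_n:=1$ otherwise.
Let $\kappa:=\max\{1/2,\rho\}$ and $\delta:=(1-\kappa)/4$.
Multiply each profile by a constant to obtain scales $R_n$, such that the smallest scale of each block is at least $1/\kappa$ times the largest scale of the preceding block.
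Any two distinct stages of equal sign then satisfy
\begin{equation}\label{eq:sep}
|R_n-R_k|\ge4\delta\max\{R_n,R_k\}.
\end{equation}
Let $\cA_n$ and $\cB_n$ be the closed balls of radius $\delta R_n$ around
\[
a_n:=R_n(1,\varsigma_n,0,0),\qquad b_n:=R_n(0,0,1,\varsigma_n).
\]
These balls are disjoint and form a locally finite family.
A pair of states is \emph{at stage $n$} if one lies in $\cA_n$ and the other in $\cB_n$.
Their distance is then between $R_n$ and $3R_n$.

Let $\beta:\R^4\to[0,1]$ be smooth, with $\beta(0)=1$ and support in the ball of radius $\delta/2$.
Put $\beta_n(x):=\beta((x-a_n)/R_n)$ and $\bar\beta_n(x):=\beta((x-b_n)/R_n)$.
Let $\gamma_1,\gamma_2:[0,1]\to[0,1]$ be smooth functions that fix $0$ and $1$, such that $\gamma_2>0$ only where $\gamma_1=1$.
For $n<N$, define
\[
f:=\begin{cases}R_{n+1}(\gamma_1,\varsigma_{n+1}\gamma_2,0,0)\circ\beta_n&\text{on }\cA_n,\\
R_{n+1}(0,0,\gamma_1,\varsigma_{n+1}\gamma_2)\circ\bar\beta_n&\text{on }\cB_n,\end{cases}
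\]
and let $f:=0$ elsewhere.
With sums over all hidden stages and values in $\R^4\times\mathbb C$, define
\[
h(x):=\Big(x+\sum\beta_n(x)(b_n-a_n),\ \sum R_n\big(e^{2\pi\mathrm i\beta_n(x)}-1\big)\Big).
\]
Both maps are smooth with bounded first derivatives, since $R_{n+1}\le2R_n$ and $|a_n-b_n|=2R_n$.
Moreover, $f(a_n)=a_{n+1}$ and $f(b_n)=b_{n+1}$ for $n<N$, and $h(a_n)=h(b_n)$ for hidden $n$.

\emph{Step 2: Two properties.}
The first property is:
\begin{itemize}
\item[(P1)] If two solutions are at stage $n$ at time $t\ge1$ and $\Delta_w(t-1)\le\delta R_n$, then $n\ge1$ and they were at stage $n-1$ of the same block at time $t-1$.
\end{itemize}
Indeed, let $x,\chi$ be the states at time $t-1$, suitably ordered.
Then $f(x)-f(\chi)$ lies within $3\delta R_n$ of $R_n(1,\varsigma_n,-1,-\varsigma_n)$, so its four entries are nonzero and have these signs.
This forces $x\in\cA_{k-1}$ and $\chi\in\cB_{l-1}$ for stages $k,l$ of sign $\varsigma_n$, with $\gamma_2>0$ in both cases.
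Hence the first and third entries equal $R_k$ and $-R_l$, and \eqref{eq:sep} gives $k=l=n$.

The second property is:
\begin{itemize}
\item[(P2)] Unless $(x,\chi)$ is at a hidden stage, $|x-\chi|\le cD$, where $D:=|h(x)-h(\chi)|$.
\end{itemize}
Suppose first that $x\in\cA_n$ and $\chi\in\cA_k$ for distinct hidden stages.
The first and third entries of $h(x)$ add up to $x_1+x_3$.
Thus \eqref{eq:sep} gives $\sqrt2D\ge(4-2\sqrt2)\delta\max\{R_n,R_k\}$, which suffices.
Otherwise there is a hidden $n$ such that the bumps of all other hidden stages vanish at $x$ and $\chi$.
By symmetry, let $s:=\beta_n(x)-\beta_n(\chi)\ge0$.
The two components of $h$ give
\[
|x-\chi+s(b_n-a_n)|\le D,\qquad4R_n\min\{s,1-s\}\le D.
\]
If $s\le1/2$, then $|x-\chi|\le2D$.
If $s>1/2$, then $|x-a_n|\le\delta R_n/2$ and $|x-\chi+b_n-a_n|\le2D$.
In this case, either $D\le\delta R_n/4$ and the pair is at stage $n$, or $|x-\chi|\le2R_n+2D\le cD$.

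\emph{Step 3: Upper bound.}
Let $\theta\in[\rho,1)$, $\eta:=\Lambda(\theta)$, and $\eta'\in(\eta,1)$.
We again use Remark~\ref{rem:shift}.
If the pair is not at a hidden stage at time $t$, then (P2) gives $\Delta_x(t)\le c(\Delta_y+\Delta_v)(t)$.
So let it be at the hidden stage $n$, whence $\Delta_x(t)\le3R_n$.
Let $\tau\le\min\{t,n\}$ be maximal such that the pair was at stage $n-k$ at time $t-k$ for all $k\le\tau$.
Either $\tau=t$ and $R_{n-\tau}\le\Delta_x(0)$, or (P1) gives $\delta R_{n-\tau}<\Delta_w(t-\tau-1)$.

If $n-\tau\ge G$ or $\theta\ge\mu_x$, Lemma~\ref{lem:profile}(i) gives $R_n\le\theta^\tau R_{n-\tau}$, and the required bound follows.
Otherwise $\eta\ge\Lambda(\mu_x)>m$, and the pair was at the peak at a time $t_p\ge0$ with $t-t_p\le T+K$.
The peak is not hidden, so (P2) and Lemma~\ref{lem:profile}(iii) give
\[
R_n\le\eta^TR_G\le c\,(\eta')^{t-t_p}(\Delta_y+\Delta_v)(t_p).
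\]
Hence $(\theta,\theta,\eta',\theta,\eta')$ is admissible.

\emph{Step 4: Lower bound.}
Consider the undisturbed solutions $(a_n)$ and $(b_n)$ through a block.
Their distance is $2R_n$.
Their output distance is $2R_n$ at open stages and zero at hidden ones.
Starting at the first hidden stage excludes $\lambda_x<\rho$.
If $\eta<\Lambda(\theta)$, choose $\mu\in\cM$ and $\lambda$ with $(\theta,\theta,\eta,\theta,\eta)<\lambda<\mu$.
Starting at stage $0$ of the blocks of $\mu$, Lemma~\ref{lem:profile}(ii) shows that $\lambda$ is not admissible.
Thus $(\theta,\theta,\eta,\theta,\eta)$ lies outside the discount region.
\end{proof}

\section{LINEAR SYSTEMS}\label{sec:linear}

We turn to detectable linear systems on Euclidean spaces of positive dimensions,
\begin{equation}\label{eq:lin}
f=Ax+Bu+Ew,\qquad h=Cx+Du+Fv,
\end{equation}
with $x\in\R^{n_x}$.
From now on, $x$ and $d_i$ also denote the differences of the states and of the $i$-signals of two solutions.
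They satisfy
\begin{equation}\label{eq:diff}
x^+=Ax+\sum_{i\in\cI}B_id_i,\qquad0=Cx+\sum_{i\in\cI}D_id_i,
\end{equation}
where $(B_i,D_i)$ equals $(E,0)$, $(0,F)$, $(B,D)$, $(0,-I)$ for $i=w,v,u,y$, respectively.
For $J\subseteq\cI$, let $B_J$, $D_J$, and $d_J$ collect the blocks with $i\in J$.

Let $\cS_J$ be the set of states that \eqref{eq:diff} can reach from $x(0)=0$ in finitely many steps with $d_i=0$ for $i\notin J$.
This is the strongly reachable subspace of $(A,B_J,C,D_J)$, see \cite{TSH}.
Let $\cN$ be the unobservable subspace of $(C,A)$.
Both $\cN$ and $\cS_J\cap\cN$ are $A$-invariant.
We denote the spectral radii of $A$ on them by $\rho$ and $\rho_J$, with value zero on the zero space.
Thus $\rho_J$ is the modulus of the slowest mode that the channels in $J$ can excite without leaving a trace in any other channel.
Finally, let $A_L:=A+LC$.

\begin{thm}[Linear Discount Region]\label{thm:linear}
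For a detectable system \eqref{eq:lin} and $\lambda\in[0,1)^5$, the following are equivalent.
\begin{itemize}
\item[(i)] $\lambda\in\cR$.
\item[(ii)] $\lambda_x\ge\rho$, and $\max_{i\in J}\lambda_i\ge\rho_J$ for all nonempty $J\subseteq\cI$.
\item[(iii)] There is a gain $L$ such that $A_L$ has spectral radius at most $\lambda_x$ and, for all $i\in\cI$,
\[
\limsup_{\tau\to\infty}\|A_L^\tau(B_i+LD_i)\|^{1/\tau}\le\lambda_i .
\]
\end{itemize}
In (iii), $\lambda_i=0$ implies $A_L^{n_x}(B_i+LD_i)=0$.
\end{thm}

The proof of (iii) uses the classical technique of stabilizability subspaces \cite{Hautus,TSH}, applied to row vectors and to one subspace per rate.

\begin{proof}
(i)$\Rightarrow$(ii).
If $\rho_J>0$, there is $\xi\in\cS_J\cap\cN$ with $|A^k\xi|\ge c\rho_J^k$ for all $k$.
Reach $\xi$ through the channels in $J$, and continue with all $d_i=0$.
For large $t$, \eqref{eq:ioss} forces $\max_{i\in J}\lambda_i\ge\rho_J$ for every admissible $\lambda$.
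Starting in $\cN$ with all $d_i=0$ gives $\lambda_x\ge\rho$ in the same way.
Both inequalities pass to the closure.

(iii)$\Rightarrow$(i).
By \eqref{eq:diff}, $x^+=A_Lx+\sum_i(B_i+LD_i)d_i$.
Variation of constants shows that all $\lambda'>\lambda$ are admissible.
If $\lambda_i=0$, the columns of $B_i+LD_i$ lie in the generalized kernel of $A_L$, which gives the last assertion of the theorem.

(ii)$\Rightarrow$(iii).
Since $\rho_J\le\rho\le\lambda_x$, we may replace each $\lambda_i$ by $\min\{\lambda_i,\lambda_x\}$.
Let $\theta_1<\dots<\theta_k=\lambda_x$ be the distinct entries of $\lambda$, and let $J_l:=\{i\in\cI:\lambda_i<\theta_l\}$.
We first construct gains $L_l$ and spaces $\cZ_l$ of row vectors with the following properties: $\cZ_l$ is invariant under $p\mapsto pA_{L_l}$, the spectral radius on $\cZ_l$ is at most $\theta_l$,
\begin{equation}\label{eq:annihilate}
\cZ_l(B_i+L_lD_i)=0\quad\text{for }i\in J_l,
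\end{equation}
and $\cZ_1+\dots+\cZ_k$ contains all row vectors.

Let $\pi$ restrict row vectors to $\cN$.
For every $L$, it intertwines $p\mapsto pA_L$ with the dual of $A|_{\cN}$ on $\cN^*$.
Choose $L_1$ such that $A_{L_1}$ is nilpotent on the observable quotient $\R^{n_x}/\cN$, and hence on $\ker\pi$.
Let $\cZ_1$ be the spectral subspace of $p\mapsto pA_{L_1}$ for eigenvalues of modulus at most $\theta_1$.
It contains $\ker\pi$, and $\pi\cZ_1$ is the corresponding spectral subspace of $\cN^*$.

Now let $l\ge2$ and $J:=J_l$.
For $x\in\cS_J$, the class of $Ax+B_Jd_J$ modulo $\cS_J$ vanishes whenever $Cx+D_Jd_J=0$.
It is therefore a linear function of $Cx+D_Jd_J$.
This yields $L_l$ with
\[
A_{L_l}\cS_J\subseteq\cS_J,\qquad\operatorname{im}(B_J+L_lD_J)\subseteq\cS_J .
\]
Let $\cZ_l$ be the spectral subspace, for moduli at most $\theta_l$, of $p\mapsto pA_{L_l}$ on the annihilator $\cS_J^\perp$.
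Then \eqref{eq:annihilate} holds.
The quotient $\cN^*/\pi\cS_J^\perp$ is dual to $\cS_J\cap\cN$, so its spectral radius is $\rho_J\le\theta_{l-1}$ by (ii).
Hence $\pi\cS_J^\perp$ contains the spectral subspace of $\cN^*$ for moduli above $\theta_{l-1}$.
A surjective intertwining map sends spectral subspaces onto spectral subspaces.
Thus $\pi\cZ_l$ contains the spectral subspace of $\cN^*$ for moduli in $(\theta_{l-1},\theta_l]$.
Since $\rho\le\theta_k$, the spaces $\cZ_l$ span all row vectors.

It remains to merge the gains.
Put $\cY_l:=\cZ_l+\dots+\cZ_k$, $\cY_{k+1}:=0$, and $Q_l:=\cY_l/\cY_{l+1}$.
Consider the pairs of row vectors $(p,\ell)$ with
\begin{equation}\label{eq:pairs}
p\in\cY_l,\quad pA+\ell C\in\cY_l,\quad pB_i+\ell D_i=0\ \ (i\in J_l).
\end{equation}
The classes $([p],[pA+\ell C])$ form a subspace $\Gamma_l\subseteq Q_l\times Q_l$.
Each class in $Q_l$ has a representative $p\in\cZ_l$.
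By \eqref{eq:annihilate}, consecutive terms of the sequence $[pA_{L_l}^\tau]$ are related by $\Gamma_l$, and its exponential growth rate is at most $\theta_l$.
Hence $\Gamma_l$ is the transition relation of a linear control system on $Q_l$, with input space $\{g:(0,g)\in\Gamma_l\}$, whose uncontrollable modes have modulus at most $\theta_l$.
Placing the controllable modes at zero gives a linear map $\Phi_l$ on $Q_l$ with graph in $\Gamma_l$ and spectral radius at most $\theta_l$.

For each element $e$ of a basis of $Q_l$, choose a pair \eqref{eq:pairs} with $[p]=e$ and $[pA+\ell C]=\Phi_le$.
Taken over all $l$, these vectors $p$ form a basis of the row space.
Define $L$ by $pL:=\ell$ on this basis.
Then every $\cY_l$ is invariant under $p\mapsto pA_L$, and the induced map on $Q_l$ is $\Phi_l$.
In particular, $A_L$ has spectral radius at most $\lambda_x$.
If $\lambda_i=\theta_l$, then $i\in J_{l'}$ for all $l'>l$, and so $\cY_{l+1}(B_i+LD_i)=0$.
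Consequently, $pA_L^\tau(B_i+LD_i)$ depends only on the dynamics modulo $\cY_{l+1}$, whose spectral radius is at most $\theta_l$.
\end{proof}

The matrices in (iii) are the impulse responses of the error of the Luenberger observer with gain $L$.
They are also the matrices behind the explicit bounds of \cite[Section~VI]{KM20}.
In terms of rates, this approach therefore loses nothing if $L$ is chosen as above.
Moreover, (ii) is preserved when every rate above $\rho$ is lowered to $\rho$, so the effect in Remark~\ref{rem:slower} cannot occur for linear systems.

\begin{rem}
Trade-offs do occur.
Consider $x_1^+=w$, $x_2^+=x_1+x_2/2$, $y=x_1+v$.
Here $\rho_J=1/2$ if $J$ contains $w$ and one of $v,y$, and $\rho_J=0$ otherwise.
Thus $\lambda\in\cR$ if and only if $\lambda_x\ge1/2$ and
\[
\lambda_w\ge1/2\quad\text{or}\quad\min\{\lambda_v,\lambda_y\}\ge1/2 .
\]
Either the process disturbance or the measurement noise can have finite memory, but not both.
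\end{rem}

\begin{rem}
Nonlinear gains do not circumvent (ii).
Scale the solution used for (i)$\Rightarrow$(ii) so that all $|d_i|$ are at most $r$.
Then any $\mathcal{KL}$-functions in the max-based estimate of \cite[Definition~2]{KM20} are seen to satisfy $\max_{i\in J}\beta_i(r,\tau)\ge c\,r\rho_J^\tau$ for all $r\ge0$ and $\tau\ge1$.
\end{rem}

\section{FINITE MEMORY}\label{sec:memory}

Since $\cS_{\{v,y\}}=0$, every detectable linear system admits an estimate with memory $n_x$ in $v$ and $y$, and so $\Lambda\equiv0$.
By Theorem~\ref{thm:additive}, this can fail for nonlinear systems.
We now ask which channels keep their finite memory under small nonlinearities,
\begin{equation}\label{eq:pert}
\begin{aligned}
f&=Ax+Bu+Ew+\tilde f(x,u,w),\\
h&=Cx+Du+Fv+\tilde h(x,u,v).
\end{aligned}
\end{equation}

\begin{defn}[Regular Groups]
A set $J\subseteq\cI$ is \emph{regular} if $J\subseteq\{v,y\}$, or if $y\notin J$ and
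\[
P_J(z):=\begin{pmatrix}zI-A&-B_J\\C&D_J\end{pmatrix}
\]
has full column rank for some $z\in\mathbb C$.
\end{defn}

The rank condition says that the transfer matrix from the channels in $J$ to the output is left invertible.

\begin{thm}[Persistence]\label{thm:persist}
Let \eqref{eq:lin} be detectable, and let $J\subseteq\cI$.
\begin{itemize}
\item[(i)] If $J$ is regular and $\theta\in(\rho,1)$, there are $\epsilon,c>0$ with the following property.
Whenever $\tilde f$ and $\tilde h$ are $\epsilon$-Lipschitz, \eqref{eq:pert} satisfies \eqref{eq:ioss} with memory $n_x$ for all channels in $J$ and rate $\theta$ for all other terms.
\item[(ii)] If $J$ is not regular and $F$ has full column rank, then for every $\epsilon>0$ there is a smooth $\epsilon$-Lipschitz $\tilde f$ such that, with $\tilde h=0$, every admissible vector of \eqref{eq:pert} satisfies $\max_{i\in J}\lambda_i\ge\rho$.
\end{itemize}
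\end{thm}

To prove (i), we bound past differences by the \emph{present} state difference.
This uses a spectral gap in the manner of the Lyapunov--Perron method for invariant manifolds.

\begin{proof}
(i) If $J\subseteq\{v,y\}$, we enlarge $J$ to $\{v,y\}$, put $P(z):=zI-A$ and $\zeta:=x$, and call this the first case.
In the second case, $y\notin J$, we put $P:=P_J$ and $\zeta:=(x,d_J)$.

In both cases $\cS_J\cap\cN=0$.
This is clear in the first case.
In the second, an element of $\cS_J\cap\cN$ is reached by a finitely supported input $d_J$ with identically zero output, and $d_J=0$ by left invertibility.
Apply Theorem~\ref{thm:linear} with rate $0$ on $J$ and rate $\rho$ elsewhere.
It yields $L$ such that $A_L$ has spectral radius at most $\rho$ and $A_L^{n_x}(B_i+LD_i)=0$ for $i\in J$.
In the first case, this includes $A_L^{n_x}L=0$.

Since $P$ loses rank at only finitely many points, we can choose $\eta\in(\rho,\theta)$ such that it has full column rank on the circle $|z|=\eta$.
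Fix two solutions and $t\ge1$, and write
\[
\|g\|_\eta:=\sum_{\tau=1}^t\eta^\tau|g(t-\tau)|,\quad
\|g\|_0:=\sum_{\tau=1}^{\min\{t,n_x\}}|g(t-\tau)|.
\]
Put $Z:=\|\zeta\|_\eta$ and
\[
M:=\eta^t|x(0)|+\sum_{i\in\cI\setminus J}\|d_i\|_\eta+\sum_{i\in J}\|d_i\|_0 .
\]
Let $p$ and $q$ be the differences of $\tilde f$ and $\tilde h$ along the solutions.
They are added to the right-hand sides of the two equations \eqref{eq:diff}.
Put $W:=\|p\|_\eta+\|q\|_0$ in the first case and $W:=\|p\|_\eta+\|q\|_\eta$ in the second.
The Lipschitz bounds give
\begin{equation}\label{eq:W}
W\le c\epsilon(Z+M).
\end{equation}
From $x^+=A_Lx+\sum_i(B_i+LD_i)d_i+p+Lq$ and $\|A_L^\tau\|\le c\eta^\tau$, we obtain
\begin{equation}\label{eq:forward}
|x(t)|\le c(M+W).
\end{equation}

On the circle $|z|=\eta$, the left inverse $(P^*P)^{-1}P^*$ is smooth, so its Fourier coefficients are absolutely summable.
Hence $P$, with $z$ acting as the forward shift, is bounded below on finitely supported sequences on $\mathbb Z$ in the norm $\sum_k\eta^{t-k}|g(k)|$, uniformly in $t$.
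Apply it to $\zeta$, set to zero outside $[0,t)$.
The result consists of the terms $d_i$ with $i\notin J$, of $p$, of $q$ in the second case, and of the boundary terms $x(0)$ at $k=-1$ and $-x(t)$ at $k=t-1$.
Therefore
\begin{equation}\label{eq:backward}
Z\le c(|x(t)|+M+W).
\end{equation}
Combining \eqref{eq:W}--\eqref{eq:backward} gives $|x(t)|+Z\le cM+c\epsilon(Z+M)$, with $c$ independent of $\epsilon$.
For $c\epsilon\le1$, we conclude $|x(t)|\le(c+1)M$, as claimed.

(ii) We may assume $\rho>0$.
We first find a finitely supported solution of \eqref{eq:diff} with $x(0)=0$, with $d_i=0$ for $i\notin J$, and with $(d_u,d_w)\not\equiv0$.
If $y\in J$, then $J$ also contains $u$ or $w$.
Feed the coefficients of the characteristic polynomial of $A$, leading one first, into one component of that channel, and let $d_y$ satisfy the second equation.
The state returns to zero by the Cayley--Hamilton theorem.
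If $y\notin J$, then $P_J$ has a nonzero polynomial kernel vector.
Its coefficients, in order of decreasing degree and preceded by a zero, form a nonzero solution with $x(0)=0$.
If $(d_u,d_w)\equiv0$, then $x\equiv0$ and $Fd_v\equiv0$, so this solution would be zero.

Choose $k$ with $(d_u,d_w)(k)\ne0$.
Consider two solutions with equal initial states whose inputs differ by $d_u,d_w,d_v$.
Let the inputs of the second one vanish except for $(u,w)(k)$.
Take this value so large that the value $e$ of $(u,w)(k)$ in the first solution occurs nowhere else in either solution.
As only finitely many values occur, there is a smooth compactly supported function $b(u,w)$ that equals one at $e$ and zero at all the others.
Let $\tilde f:=b(u,w)\xi$, where $\xi\in\cN$ satisfies $|A^\tau\xi|\ge c\rho^\tau$ and is small enough for $\tilde f$ to be $\epsilon$-Lipschitz.
This perturbation leaves the outputs unchanged, and for large $t$ the state difference is $A^{t-k-1}\xi$.
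All other differences are finitely supported and confined to $J$.
Thus \eqref{eq:ioss} forces $\max_{i\in J}\lambda_i\ge\rho$.
\end{proof}

If $\rho>0$ and $F$ has full column rank, Theorem~\ref{thm:persist} is a dichotomy.
A group of channels either keeps exact finite memory under all small perturbations, or an arbitrarily small perturbation prevents it from beating the slowest unobservable mode.
The intermediate values $\rho_J\in(0,\rho)$ are thus never robust.

\begin{rem}
The proof of (i) uses the Lipschitz bounds only along the two compared solutions.
Hence a $C^1$ system with detectable linearization at an equilibrium satisfies an estimate with memory $n_x$ in $v$ and $y$, for all solutions whose states, inputs, and disturbances stay sufficiently close to that equilibrium.
Observability is not required.
\end{rem}

A bound of the type \eqref{eq:backward} can also be obtained for general systems on metric spaces.
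For this we allow the Lyapunov function to change sign, an idea taken from dominance theory \cite{FS}.

\begin{prop}[Indefinite Lyapunov Condition]
Let $(\theta,\dots,\theta)$ be admissible for \eqref{eq:f}--\eqref{eq:h}, let $\eta\in(\theta,1)$, and let $J\subseteq\cI$.
Suppose there are $V:\mathbb X\times\mathbb X\to\R$ and $b>0$ such that, along all pairs of solutions, $|V(t)|\le b\Delta_x(t)^2$ and
\[
V(t+1)\le\eta^2V(t)-\Delta_x(t)^2+b\sum_{i\in\cI\setminus J}\Delta_i(t)^2 .
\]
Then \eqref{eq:ioss} holds with finite memory for all channels in $J$ and rate $\eta$ for all other terms.
\end{prop}

\begin{proof}
Let $M:=\eta^t\Delta_x(0)+\sum_{i\in\cI\setminus J}\sum_{\tau=1}^t\eta^\tau\Delta_i(t-\tau)$.
Iterating the inequality for $V$ gives $\eta^H\Delta_x(t-H)\le\sqrt b\,(\Delta_x(t)+M)$ for $1\le H\le t$.
Applying \eqref{eq:ioss} with rate $\theta$ on $[t-H,t]$ yields
\[
\Delta_x(t)\le c\sqrt b\,\frac{\theta^H}{\eta^H}(\Delta_x(t)+M)+c\sum_{i\in\cI}\sum_{\tau=1}^H\theta^\tau\Delta_i(t-\tau),
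\]
with $c$ independent of $H$.
Fix $H$ with $c\sqrt b\,(\theta/\eta)^H\le1/2$ and absorb the term $\Delta_x(t)$.
For $t<H$, the assumed estimate already has the required form.
\end{proof}

\section{CONCLUSIONS}

The five rates of an exponential i-IOSS estimate with linear gains cannot in general be optimized separately.
For globally Lipschitz systems, three elementary rules describe all nonempty discount regions, and additive disturbances impose no further restriction on the trade-off between process and measurement rates.
For detectable linear systems, the region is determined by finitely many spectral radii and is attained by Luenberger observers.
Regular groups of channels, which always include measurement noise together with outputs, keep finite memory under small Lipschitz perturbations.
These results concern rates only: the size of the gains and the admissibility of boundary points of the region are not addressed.

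\begin{thebibliography}{99}

\bibitem{SW}
E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Systems \& Control Letters}, vol.~29, no.~5, pp.~279--290, 1997.

\bibitem{KM20}
S.~Kn\"ufer and M.~A. M\"uller, ``Time-discounted incremental input/output-to-state stability,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp.~5394--5400, arXiv:2004.14836.

\bibitem{ART}
D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and incremental input/output-to-state stability,'' \emph{SIAM J. Control Optim.}, vol.~59, no.~4, pp.~3017--3039, 2021.

\bibitem{KM23}
S.~Kn\"ufer and M.~A. M\"uller, ``Nonlinear full information and moving horizon estimation: Robust global asymptotic stability,'' \emph{Automatica}, vol.~150, 2023. Numbering as in arXiv:2105.02764.

\bibitem{SMKZM}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~68, no.~12, pp.~7466--7481, 2023.

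\bibitem{GSM}
C.~Gatke, J.~D. Schiller, and M.~A. M\"uller, ``Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems,'' arXiv:2604.07081, 2026.

\bibitem{Hautus}
M.~L.~J. Hautus, ``$(A,B)$-invariant and stabilizability subspaces, a frequency domain description,'' \emph{Automatica}, vol.~16, pp.~703--707, 1980.

\bibitem{TSH}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}. London: Springer, 2001.

\bibitem{MMD}
M.~Malabre, J.~C. Mart\'inez-Garc\'ia, and B.~Del-Muro-Cu\'ellar, ``On the fixed poles for disturbance rejection,'' \emph{Automatica}, vol.~33, no.~6, pp.~1209--1211, 1997.

\bibitem{GMS}
Y.~Guo, J.~A. Moreno, and S.~Streif, ``Strong nonlinear detectability and moving horizon estimation for nonlinear systems with unknown inputs,'' arXiv:2511.23385, 2025.

\bibitem{FS}
F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~6, pp.~2340--2351, 2019.

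\end{thebibliography}

\end{document}
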